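# Optimal Currency Trading Against a Sliding-Window Statistical Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Chou, Cooperstock, El-Yaniv, Klugerman and Leighton solved the two-way trading game in which the exchange rate always changes by a factor $\alpha$, and $m$ of the next $n$ changes are promised to be favorable. We ask what this statistic is worth when it holds for *every* $n$ consecutive changes. In their model (no fees, borrowing or short sales), we determine the optimal long-run growth exactly, for all $\alpha>1$ and $1\le m<n$. The dynamic program has $\binom nm$ states, but its value is given by the roots of one polynomial of degree $n$. An explicit strategy attains this growth without knowing the length of the game.

We compare this strategy with restarting theirs every $n$ changes. Fix $\alpha$ and let $n\to\infty$. If $m/n$ has a limit strictly between $1/(1+\alpha)$ and $\alpha/(1+\alpha)$, the guaranteed return per $n$ changes improves by a factor $\exp((K+o(1))n^{1/3})$, with $K>0$ explicit. For limits strictly between $\alpha/(1+\alpha)$ and $1$, it improves by an explicit constant factor. We also determine the transition between these cases. Finally, if $m=n/2$, $n\to\infty$ and $\sqrt n\ln\alpha\to0$, the guaranteed profit per $n$ changes asymptotically doubles.

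## 1 Introduction

A statistical adversary [14] may choose any input that has certain prescribed statistics. Chou et al. [4] applied this idea to trading between dollars and yen. Their most profitable strategy, $S^{**}$, is optimal when the rate makes $n$ changes by a factor $\alpha$, of which $m$ favor the holder of yen.

This promise singles out the $n$ changes that begin when the player enters the market. But the market does not know when the player enters. If the statistic can be trusted whatever the starting time, then it holds in every window of $n$ changes. The player could still run $S^{**}$ on consecutive blocks, ignoring all windows that straddle two blocks. What is the best strategy, and how much do those windows add?

### 1.1 Earlier work and techniques

Later work on worst-case trading treats bounded daily returns [3] and a bounded number of transactions [8]. Strategies that exploit short patterns in fixed-size changes are studied in [15]. Adversaries constrained in every window are familiar in queueing theory [1]. We know of no earlier treatment of the present game. The best guarantee that we know from the literature comes from restarting $S^{**}$.

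A gambler who may bet freely on either outcome, and who knows that the sequence lies in a given set, faces a counting problem [5]. Sequences obeying a window constraint are counted in coding theory [16] and in the theory of scan statistics [13]. Our player is in a different position. Even when a favorable change is certain, he gains only a factor $\alpha$. Consequently the value of the game involves every sequence, weighted by its *distance* from the allowed set.

Our reduction to this distance uses binomial replication [6], together with the principle that portfolio constraints are priced by raising the payoff [2]. We then solve the resulting eigenvalue problem by a Bethe ansatz. The reduction to one polynomial, the determinantal form of the eigenvector, and the use of contour integrals are modeled on work on the exclusion process on a ring [7, 10, 11]. To identify the correct roots we apply the Perron–Frobenius theorem to exterior powers, an idea from [9].

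### 1.2 Summary of Results

Write $\beta=1/(1+\alpha)$.

- For all $\alpha>1$ and $1\le m<n$, we find the optimal growth factor $G$ per change. No strategy guarantees more than $G^T$ in $T$ changes. A single explicit strategy guarantees $\alpha^{-2(n-m)}G^T$ for all $T$ (Theorem 1).

- In a stable market ($m=n/2$) with $n\to\infty$ and $\sqrt n\ln\alpha\to0$, the profit $G^n-1$ is asymptotically twice that of $S^{**}$ (Theorem 2).

- For fixed $\alpha$ and $m/n\to c_0\in(0,1)$, the value of the extra windows depends sharply on the trend (Theorem 3).
  - If $c_0<\beta$, then $G^n\to1$.
  - If $\beta<c_0<1-\beta$, they multiply the return of $S^{**}$ by $\exp((K+o(1))n^{1/3})$. In a stable market, $K=\frac12\left(\frac{3\pi}{2}\ln\alpha\right)^{2/3}$.
  - If $c_0>1-\beta$, they multiply it by an explicit constant larger than 1. In this range $S^{**}$ is asymptotically no better than buy-and-hold.

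- For fixed $\alpha$, the transition at $1-\beta$ occupies a range of $m$ of order $n^{2/3}$, and we compute its shape (Theorem 4).

Section 2 defines the game, § 3 solves it, and § 4 compares the solution with $S^{**}$. All proofs are in the appendix.

## 2 Definitions and notation

Fix $\alpha>1$ and integers $1\le m<n$, and put $k=n-m$. We record a sequence of changes as a binary word. The letter 1 means that yen gain a factor $\alpha$ against the dollar, and 0 means that they lose this factor.

Before each change, the player puts a fraction $s\in[0,1]$ of his wealth in yen. His wealth is then multiplied by $y_1=1-s+\alpha s$ or by $y_0=1-s+s/\alpha$. The available pairs are exactly those with

$$\beta y_1+(1-\beta)y_0=1,\qquad 1\le y_1\le\alpha. \tag{1}$$

A word is *legal* if no $n$ or fewer consecutive letters contain more than $k$ zeros. The *sliding adversary* may produce any legal word. A legal word $u$ is *tight* if $u0$ is illegal. The word $u1$ is always legal.

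Let $R_T$ be the largest return that a player who knows $\alpha,m,n,T$ can guarantee on legal words of length $T$. For $T=n$ the game satisfies recurrence (3) of [4], with the same boundary conditions. Thus $R_n$ is the return $R_\alpha(m,n)$ of $S^{**}$.

A *random word* has independent letters, each equal to 1 with probability $\beta$. We write $x_+=\max(x,0)$.

## 3 Optimal trading against the sliding adversary

Let $d(\omega)$ be the least number of zeros that must be changed to ones to make $\omega$ legal.

**Lemma 1** *If $\omega$ is a random word of length $T$, then $1/R_T=\mathbb E\,\alpha^{-2d(\omega)}$.*

To find the growth of $R_T$, consider for $\lambda>0$ the equation

$$z^k(1-z)^{m-1}(z-\beta)=\lambda. \tag{2}$$

List its roots $z_1,\dots,z_n$, with multiplicity, in order of decreasing real part. Put

$$A=\prod_{j\le m}z_j,\qquad B=\prod_{j>m}(1-z_j).$$

Call integers $t_1<\dots<t_m$ *admissible* if $t_m<t_1+n$. For such integers define

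$$H(t_1,\dots,t_m)=\frac{\det\left[z_j^{\,t_i}(1-1/z_j)^{i-1}\right]_{i,j\le m}}{\det\left[z_j^{\,i-1}\right]_{i,j\le m}},$$

interpreted by continuity if roots coincide.

**Lemma 2** *For every $\lambda>0$ we have $\operatorname{Re}z_m>\operatorname{Re}z_{m+1}$. The numbers $A$, $B$ and all admissible values of $H$ are real and positive. As $\lambda$ runs over $(0,\infty)$, the product $AB$ increases continuously and strictly from $\beta$ to $\infty$.*

Since $\alpha(1-\beta)=\alpha^2\beta>\beta$, there is exactly one $\lambda$ with

$$AB=\alpha(1-\beta). \tag{3}$$

For this $\lambda$, set

$$G=\frac{A}{1-\beta}=\frac{\alpha}{B}.$$

Regard the letters at times $0,-1,-2,\dots$ as ones. After $t$ changes, let $t_1<\dots<t_m$ be the times of the last $m$ ones. The adversary must produce another one by time $t_1+n$. We give the possible times $\tau$ of that letter the weights

$$w_\tau=\beta\quad(\tau<t_1+n),\qquad w_{t_1+n}=1/\alpha.$$

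**Lemma 3** *If (3) holds and $t_1,\dots,t_m$ are admissible, then*

$$\sum_{\tau=t_m+1}^{t_1+n}w_\tau H(t_2,\dots,t_m,\tau)=(1-\beta)H(t_1,\dots,t_m).$$

The strategy $S^\circ$ invests, after $t$ changes, the fraction $s$ given by

$$1+(\alpha-1)s=\frac{H(t_2,\dots,t_m,t+1)}{\sum_{\tau=t+1}^{t_1+n}w_\tau H(t_2,\dots,t_m,\tau)}. \tag{4}$$

**Theorem 1** *Let $\alpha>1$ and $1\le m<n$. After every legal word, the fraction in (4) lies in $[0,1]$. The strategy $S^\circ$ returns at least $\alpha^{-2k}G^T$ on every legal word of length $T$, and*

$$\alpha^{-2k}G^T\le R_T\le G^T\qquad\text{for all }T.$$

For example, take $\alpha=2$, $m=2$ and $n=3$. The equations reduce to $G^3+2G=6$. The long-run return per three changes is $G^3\approx3.09$, while $S^{**}$ guarantees $18/7\approx2.57$.

## 4 Some properties of $S^\circ$

We compare $G^n$ with $R_\alpha(m,n)$. These are the long-run guarantees, per $n$ changes, of $S^\circ$ and of the restarted $S^{**}$.

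### 4.1 Small fluctuations

**Theorem 2** *Let $Y$ be binomial with parameters $n$ and $1-\beta$. For all $\alpha>1$ and $1\le m<n$,*

$$0\le 2m(1-\beta)\frac{\Pr[Y=k]}{\Pr[Y\le k]}\ln\alpha-n\ln G\le\frac n2\ln^2\alpha. \tag{5}$$

*If $m=n/2$, $n\to\infty$ and $\sqrt n\ln\alpha\to0$, then*

$$G^n-1\sim2\sqrt{\frac n{2\pi}}\,\ln\alpha,\qquad R_\alpha(m,n)-1\sim\sqrt{\frac n{2\pi}}\,\ln\alpha.$$

Figure 2 of [4] uses $\alpha=1.01$ and $n=500$. With these parameters and a stable market, $S^{**}$ guarantees about 9.7% per 500 changes. Inequality (5) gives more than 17% for $S^\circ$.

### 4.2 Long windows

For $c\in(\beta,1)$ define

$$D(c)=c\ln\frac c\beta+(1-c)\ln\frac{1-c}{1-\beta},\qquad \sigma(c)=\sqrt{c(1-c)},$$

$$h(c)=\min\left\{\ln\frac{\alpha c}{1-c},\ 2\ln\alpha\right\},\qquad K(c)=\tfrac12\bigl(3\pi\sigma(c)h(c)\bigr)^{2/3}.$$

**Theorem 3** *Fix $\alpha>1$. Let $n\to\infty$ with $c=m/n\to c_0\in(0,1)$.*

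*(a) If $c_0<\beta$, then $G^n\to1$.*

*(b) If $\beta<c_0<1-\beta$, then*

$$n\ln G=nD(c)+K(c)\,n^{1/3}+O(1),$$

*whereas $\ln R_\alpha(m,n)=nD(c)+\frac12\ln n+O(1)$.*

*(c) If $c_0>1-\beta$, then*

$$\frac{G^n}{\alpha^{2m-n}}\to\alpha^{2(1-c_0)(1-\beta)/(c_0+\beta-1)}.$$

In case (c), Lemma 6 of [4] gives $R_\alpha(m,n)\sim\alpha^{2m-n}$, the buy-and-hold return. We do not treat the asymptotics at $c_0=\beta$.

The exponent $1/3$ has an informal explanation, which the proof does not use. A word with exactly $m$ ones in every window is periodic, and hence predictable. To remain unpredictable, the adversary needs a surplus of about $j$ ones per window. This adds order $j$ to the player's log return. Random play exhausts the surplus in about $j^2$ steps, so maintaining it concedes a further amount of order $n/j^2$. The two costs balance at $j=n^{1/3}$.

The next theorem shows how the term of order $n^{1/3}$ disappears between (b) and (c).

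**Theorem 4** *Fix $\alpha>1$ and a real number $v$. Evaluate $\sigma$ and $K$ at $1-\beta$. If $n\to\infty$ and*

$$m=(1-\beta)n+(v+o(1))\,\sigma\sqrt{2K}\,n^{2/3},$$

*then, with $\operatorname{arccot}$ taking values in $(0,\pi)$,*

$$n^{-1/3}\ln\frac{G^n}{\alpha^{2m-n}}\to K\,\frac{(1+v^2)\operatorname{arccot}v-v}{\pi}.$$

At the threshold $v=0$, exactly half of the coefficient $K$ remains.

### 4.3 Implementation notes

By Lemma 2, equation (3) can be solved by bisection before trading starts. The player then stores only the times of the last $m$ favorable changes. By linearity in the last row, the right side of (4) is a ratio of two $m\times m$ determinants. Given the roots, each trade therefore takes a number of arithmetic operations polynomial in $n$. We have not analyzed the precision required.

## Appendix

### Proof of Lemma 1

A word is legal exactly when the positions $p_1<p_2<\cdots$ of its zeros satisfy $p_{i+k}\ge p_i+n$. The *greedy repair* reads a word from left to right, and changes a zero only if keeping it would make the repaired prefix illegal.

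This repair is optimal. Let $p_i$ be the zeros kept by any repair, and $p_i'$ those kept by the greedy one. By induction, $p_i'$ exists and $p_i'\le p_i$. Indeed, position $p_i$ holds a zero, comes after $p'_{i-1}$, and is at least $p'_{i-k}+n$ when $i>k$. It follows that

$$d(u0v)=d(u1v)+1\qquad\text{whenever }u\text{ is tight.}$$

For a legal word $u$, let $Z_r(u)=\mathbb E\,\alpha^{-2d(uv)}$, where $v$ is random of length $r$. Then $Z_0=1$. Since $\beta+(1-\beta)\alpha^{-2}=1/\alpha$,

$$Z_r(u)=\begin{cases}\alpha^{-1}Z_{r-1}(u1)&\text{if }u\text{ is tight},\\ \beta Z_{r-1}(u1)+(1-\beta)Z_{r-1}(u0)&\text{otherwise.}\end{cases} \tag{6}$$

Changing one letter from 1 to 0 increases $d$ by either 0 or 1. Therefore

$$1\le Z_{r-1}(u1)/Z_r(u)\le\alpha. \tag{7}$$

We show by induction that the optimal return from $u$, with $r$ changes remaining, is $1/Z_r(u)$. If $u$ is tight, the player invests everything and obtains $\alpha/Z_{r-1}(u1)=1/Z_r(u)$. Otherwise he obtains $\min_{i\in\{0,1\}} y_i/Z_{r-1}(ui)$. By (1) and (6), this is at most $1/Z_r(u)$. Equality holds for $y_i=Z_{r-1}(ui)/Z_r(u)$, and this pair is available by (7). The empty word $u=\emptyset$ gives the lemma. ∎

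### Proof of Lemma 2

Put

$$P(z)=z^k(z-1)^{m-1}(z-\beta),\qquad U(z)=\prod_{j\le m}(z-z_j),\qquad V(z)=\prod_{j>m}(z-z_j).$$

Then $UV=P-(-1)^{m-1}\lambda$. For $f_1,\dots,f_m\in\mathbb C[z]/(U)$, let $[f_1,\dots,f_m]$ be the determinant of their coordinates in the basis $1,z,\dots,z^{m-1}$. Multiplying every entry by $f$ multiplies this bracket by $\prod_{j\le m}f(z_j)$. With $\chi=1-1/z$,

$$H(t_1,\dots,t_m)=[z^{t_1},z^{t_2}\chi,\dots,z^{t_m}\chi^{m-1}].$$

In particular, adding 1 to all the $t_i$ multiplies $H$ by $A$.

*Separation of the roots.* List the zeros of $P$ in any order as $a_0,\dots,a_{n-1}$, and put $N_i=\prod_{l<i}(z-a_l)$. The polynomials $N_0,\dots,N_{n-1}$ form a basis of $\mathbb C[z]/(UV)$. In this space,

$$zN_i=a_iN_i+N_{i+1},\qquad N_n=(-1)^{m-1}\lambda N_0. \tag{8}$$

On its $m$th exterior power, consider the operator

$$\mathcal D(f_1\wedge\dots\wedge f_m)=\sum_i f_1\wedge\dots\wedge zf_i\wedge\dots\wedge f_m.$$

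Its eigenvalues, with multiplicity, are the sums of $m$ of the $n$ roots.

Use the basis $N_{i_1}\wedge\dots\wedge N_{i_m}$ with $i_1<\dots<i_m$. An off-diagonal entry of $\mathcal D$ moves one index forward, cyclically, to an unoccupied place. The entry is 1, except that the move from $n-1$ to 0 has entry $\lambda$, because reordering cancels the sign in (8). These moves lead from any $m$-subset to any other. Hence $\mathcal D$ is a nonnegative irreducible matrix.

By the Perron–Frobenius theorem, $\mathcal D$ has exactly one eigenvalue of largest real part. That eigenvalue is simple and has a positive left eigenvector. This forces $\operatorname{Re}z_m>\operatorname{Re}z_{m+1}$.

The bracket is a linear functional on the exterior power. It is a left eigenvector of $\mathcal D$ with eigenvalue $z_1+\dots+z_m$, the trace of $z$ on $\mathbb C[z]/(U)$. Since $[N_0,\dots,N_{m-1}]=1$, we conclude that

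$$[N_{i_1},\dots,N_{i_m}]>0\qquad(0\le i_1<\dots<i_m<n). \tag{9}$$

*The product $AB$.* By (8) and $a_i\ge0$, the operator $f_1\wedge\dots\wedge f_m\mapsto zf_1\wedge\dots\wedge zf_m$ also has a nonnegative matrix. Its entries are nondecreasing in $\lambda$. The bracket is a positive left eigenvector with eigenvalue $A\ne0$. Thus $A$ is the spectral radius, and is positive and nondecreasing in $\lambda$.

The numbers $1-z_j$ are the roots of $\prod_l(y-(1-a_l))=(-1)^{k-1}\lambda$, and $1-a_l\ge0$. The same argument, with $k$ in place of $m$, shows that $B$ is positive and nondecreasing.

As $\lambda\to0$, the roots tend to the zeros of $P$, so $A\to\beta$ and $B\to1$. As $\lambda\to\infty$, all roots tend to infinity, and so does $AB$. The two groups of roots never meet, so $AB$ is analytic in $\lambda$. Being nondecreasing and nonconstant, it is strictly increasing.

*Positivity of $H$.* Since $A>0$, we may assume $t_1=0$. The entry $z^{t_i}\chi^{i-1}=z^{t_i-i+1}(z-1)^{i-1}$ is then a monic polynomial of degree $t_i$. Each entry divides the next. The last divides $P$, because $t_m-m+1\le k$. So the entries are $N_{t_1},\dots,N_{t_m}$ for some ordering of the zeros of $P$, and (9) applies. ∎

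### Proof of Lemma 3

By (3), it suffices to show that the sum equals $(AB/\alpha)H(t_1,\dots,t_m)$.

Suppose $m\ge2$. Since $\chi z^\tau=z^\tau-z^{\tau-1}$ and $1/\alpha-\beta=\beta/\alpha$,

$$\chi\sum_{\tau=t_m+1}^{t_1+n}w_\tau z^\tau=\alpha^{-1}z^{t_1+n-1}(z-\beta)-\beta z^{t_m}.$$

Also $z^{n-1}\chi^{m-1}(z-\beta)=P$. Evaluating $UV$ at 1 gives

$$\prod_{j\le m}(z_j-1)=\lambda/B. \tag{10}$$

Thus $\chi$ is invertible modulo $U$, and $\prod_{j\le m}\chi(z_j)=\lambda/(AB)$. By linearity, the sum in the lemma is

$$\left[z^{t_2},\dots,z^{t_m}\chi^{m-2},\ \alpha^{-1}z^{t_1}\chi^{-1}P-\beta z^{t_m}\chi^{m-2}\right].$$

The second term of the last entry is a multiple of the preceding entry, so we drop it. Replace $P$ by $(-1)^{m-1}\lambda$ and move the last entry to the front. The signs cancel, leaving

$$\frac\lambda\alpha\left[z^{t_1}\chi^{-1},z^{t_2},\dots,z^{t_m}\chi^{m-2}\right]=\frac\lambda\alpha\cdot\frac{AB}\lambda\,H(t_1,\dots,t_m).$$

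If $m=1$, then $H(t)=A^t$ and $V(z)=(P(z)-P(A))/(z-A)$. Hence $B=V(1)=(1-\beta)\sum_{j=0}^{k-1}A^j+A^k$. So $AB/\alpha=\beta\sum_{j=1}^{n-1}A^j+A^n/\alpha$, as required. ∎

### Proof of Theorem 1

Let $u$ be a legal word of length $t$, with its last $m$ ones at $t_1<\dots<t_m$. Then $t<t_1+n$, and $u$ is tight exactly when $t+1=t_1+n$. Call $(t_1-t,\dots,t_m-t)$ the *state* of $u$.

Equation (6) says that $Z_r=MZ_{r-1}$ for a nonnegative matrix $M$ indexed by states. Every state is reachable from the state of $\emptyset$, and returns to it after $m$ ones. The state of $\emptyset$ has a loop. Hence $M$ is primitive.

Define

$$F(u)=A^{-t}\sum_{\tau=t+1}^{t_1+n}w_\tau H(t_2,\dots,t_m,\tau).$$

This depends only on the state, and is positive by Lemma 2. Lemma 3 gives

$$F(u1)=(1-\beta)A^{-t-1}H(t_2,\dots,t_m,t+1).$$

Now separate the term $\tau=t+1$ in $F(u)$, and use $A=(1-\beta)G$. We obtain $F(u)=GF(u1)/\alpha$ if $u$ is tight, and

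$$F(u)=G\bigl(\beta F(u1)+(1-\beta)F(u0)\bigr) \tag{11}$$

otherwise. Thus $MF=F/G$. By the Perron–Frobenius theorem, $G^rZ_r$ converges to a positive multiple of $F$.

The right side of (4) is $GF(u1)/F(u)$. It is the limit of the ratios in (7), so $s\in[0,1]$. By (1) and (11), each legal letter $i$ multiplies the wealth of $S^\circ$ by $GF(ui)/F(u)$. The return on a legal word $u$ of length $T$ is therefore $G^TF(u)/F(\emptyset)$.

For legal $u$ and arbitrary $v$ we have $d(v)\le d(uv)\le d(v)+k$. For the upper bound, repair $v$ and then change the at most $k$ zeros among its first $n$ letters. Taking expectations and passing to the limit gives

$$\alpha^{-2k}F(\emptyset)\le F(u)\le F(\emptyset).$$

The left inequality proves the guarantee of $S^\circ$. The right one gives

$$F(\emptyset)=G^T(M^TF)(\emptyset)\le G^TF(\emptyset)Z_T(\emptyset).$$

By Lemma 1, $R_T\le G^T$. ∎

### Proof of Theorem 2

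We use the bounded differences inequality [12]. If a function $f$ of $T$ independent variables changes by at most 1 when one variable changes, then $\mathbb E e^{\theta(f-\mathbb Ef)}\le e^{\theta^2T/8}$ for all real $\theta$. Together with Jensen's inequality and Lemma 1, this gives

$$0\le2\ln\alpha\;\mathbb E\,d(\omega)-\ln R_T\le\frac T2\ln^2\alpha. \tag{12}$$

Apply the greedy repair to a random word. The last $n$ repaired letters form an irreducible Markov chain on the words with at most $k$ zeros. A step drops the oldest letter and appends a random letter conditioned on legality. By exchangeability, the law of a random word of length $n$, conditioned to have at most $k$ zeros, is stationary. This is a discrete form of Erlang's loss formula.

A letter is changed when it is 0 and the previous $n-1$ repaired letters contain $k$ zeros. Therefore

$$\lim_{T\to\infty}\frac{\mathbb E\,d(\omega)}T=(1-\beta)\,\frac mn\,\frac{\Pr[Y=k]}{\Pr[Y\le k]}.$$

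Multiplying (12) by $n/T$ and using Theorem 1 proves (5).

In the stated limit, $\beta=\frac12+o(n^{-1/2})$. Stirling's formula and the central limit theorem give

$$\Pr[Y=k]\sim\sqrt{\frac2{\pi n}},\qquad\Pr[Y\le k]\to\frac12,\qquad\mathbb E(Y-k)_+\sim\frac12\sqrt{\frac n{2\pi}}.$$

Use (5) for $n\ln G$. For $\ln R_\alpha(m,n)$, use (12) with $T=n$, where $d=(Y-k)_+$. The errors are $O(n\ln^2\alpha)=o(\sqrt n\ln\alpha)$. Both logarithms tend to zero, so they are asymptotic to the corresponding profits. ∎

### Estimates for Theorems 3 and 4

In this part $\alpha$ is fixed and $c=m/n\to c_0\in(\beta,1)$. We evaluate $\sigma,h,K$ at $c$, and write

$$\rho=1-c,\qquad\varepsilon=n^{-1/3},\qquad Q(z)=z^k(1-z)^{m-1}(z-\beta).$$

Let $L=\ln n$ if $c_0=1-\beta$, and $L=1$ otherwise. For the moment we do not impose (3). Instead we take

$$\lambda=\rho^kc^me^\mu,\qquad\text{with }\mu\varepsilon\text{ between two positive constants.} \tag{13}$$

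For $0<x<1$ put

$$I(x)=\frac1{2\pi}\int_{-\infty}^\infty\ln\left|1-\frac\lambda{Q(x+iy)}\right|dy.$$

Choose $x_*\ne\beta$ with $\operatorname{Re}z_{m+1}<x_*<\operatorname{Re}z_m$. For $y>0$, let $g(y)$ be the continuous logarithm of $1-\lambda/Q(x_*+iy)$ that vanishes at $+\infty$. Put $g(-y)=\overline{g(y)}$.

**Lemma 4** *Under (13), we have $x_*=\rho+o(\varepsilon)$ and*

$$I(x_*)=\frac{\sigma(2\mu\varepsilon)^{3/2}}{3\pi}+O(\varepsilon L).$$

*Moreover,*

$$\int\left|g(y)-\Bigl(\mu-\frac{ny^2}{2\sigma^2}\Bigr)_+\right|dy\to0,\qquad\int|y\,g(y)|\,dy=O(\varepsilon).$$

**Proof.** First take any $x$ with $|x-\rho|\le\varepsilon$. Write $z=x+iy$, $\zeta=\lambda/Q(z)$ and $\ell(y)=\ln|\zeta|$. The function $k\ln z+m\ln(1-z)$ has derivative 0 and second derivative $-n/\sigma^2$ at $\rho$. Hence, for $y=O(\varepsilon)$,

$$\zeta=\frac{1-z}{z-\beta}\exp\left(\mu+\frac{n(z-\rho)^2}{2\sigma^2}+O(1)\right), \tag{14}$$

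where the error term is analytic in $z$. The zeros of $Q$ lie in $[0,1]$, so

$$-\ell'(y)\ge\frac{ny}{1+y^2}\qquad(y>0). \tag{15}$$

By (14), $\ell(\varepsilon)=O(n\varepsilon^2)$. Integrating (15), we find a constant $C$ such that $\ell(y)\le-1-\frac n4\ln(1+y^2)$ for $|y|\ge C\varepsilon$. In that range,

$$|\log(1-\zeta)|\le(1+y^2)^{-n/4}. \tag{16}$$

The right side has integral $O(n^{-1/2})$, and its product with $|y|$ has integral $O(1/n)$.

Let $y_0=\inf\{y>0:\ell(y)\le0\}$. For $0<y\le C\varepsilon$, (15) gives $|\ell(y)|\ge n(y-y_0)^2/4$. Consequently

$$\bigl|\ln|1-\zeta|-\ell_+\bigr|\le-\ln\bigl(1-e^{-|\ell|}\bigr)\le-\ln\bigl(1-e^{-n(y-y_0)^2/4}\bigr).$$

The last function has integral $O(n^{-1/2})$. Also, $\bigl|\ln|z-\beta|\bigr|$ has integral $O(\varepsilon L)$ over $|y|\le C\varepsilon$. Using (14), with $C$ large enough, we obtain

$$\int\left|\ln|1-\zeta|-\Bigl(\mu+\frac{n((x-\rho)^2-y^2)}{2\sigma^2}\Bigr)_+\right|dy=O(\varepsilon L). \tag{17}$$

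Integrating the parabola gives, uniformly for $|x-\rho|\le\varepsilon$,

$$I(x)=\frac{\sigma}{3\pi}\left(2\mu\varepsilon+\frac{(x-\rho)^2}{\sigma^2\varepsilon^2}\right)^{3/2}+O(\varepsilon L). \tag{18}$$

Next we locate $x_*$, using a half-plane form of Jensen's formula. For complex $a,a'$, the principal value of $\int\ln|(z-a)/(z-a')|\,dy$ is $\pi(|\operatorname{Re}a-x|-|\operatorname{Re}a'-x|)$. We have $1-\lambda/Q=UV/P$, and the roots of $UV$ and of $P$ have the same sum. Thus, for $0<x<1$,

$$I(x)=\sum_j(\operatorname{Re}z_j-x)_+-(m-1)(1-x)-(\beta-x)_+.$$

So $I(x)+(x-\beta)_+$ differs by a constant from

$$\Phi(x)=\sum_j(\operatorname{Re}z_j-x)_++mx.$$

The function $\Phi$ is convex on $\mathbb R$, and $x_*$ minimizes it. For each fixed $\eta\in(0,1]$, (18) shows that $\Phi(\rho\pm\eta\varepsilon)>\Phi(\rho)$ for large $n$. Hence $x_*=\rho+o(\varepsilon)$. Minimality also gives $I(x_*)\le I(\rho)+\varepsilon$. Applying (18) at $\rho$ and at $x_*$ yields the formula for $I(x_*)$.

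Finally take $x=x_*$. For $y>y_0$ we have $|\zeta|<1$, so $|\operatorname{Im}g|<\pi/2$. For $0<y<y_0$, write $1-\zeta=-\zeta(1-1/\zeta)$, where the last factor has positive real part. Then $|\operatorname{Im}g(y)|$ is at most a constant plus the absolute change in $\arg\zeta$ between $y$ and $y_0$. By (14), this is

$$O(1+n|x_*-\rho|\varepsilon)=o(1/\varepsilon).$$

With (16), we get $\int|\operatorname{Im}g|\to0$. Together with (17) and $x_*-\rho=o(\varepsilon)$, this proves the first integral estimate. In particular $\int|g|=O(1)$. The second estimate follows by splitting at $|y|=C\varepsilon$ and using (16). ∎

For real $a\ne x_*$, define the real number

$$J(a)=\frac1{2\pi}\int\frac{g(y)\,dy}{a-x_*-iy}.$$

If $a$ stays bounded away from $\rho$, Lemma 4 gives

$$J(a)=\frac{I(x_*)}{a-\rho}+O(\varepsilon). \tag{19}$$

**Lemma 5** *Suppose $0<x_*<1$, and let $b=\max(\beta,x_*)$. Then*

$$\ln|U(a)|=(m-1)\ln(1-a)+\ln(b-a)-J(a)\qquad(a<x_*),$$

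$$\ln|V(a)|=k\ln a+\ln\frac{a-\beta}{a-b}+J(a)\qquad(a>x_*).$$

*The middle term of the second formula is omitted when $b=\beta$.*

**Proof.** Let $W=UV/P$ and $f(z)=\log\frac{z-a}{x_*-a}$. Consider the half-plane bounded by $\operatorname{Re}z=x_*$ that does not contain $a$. There $f$ is analytic and grows logarithmically, while $W'/W=O(|z|^{-n-1})$. By the residue theorem, the sum of $f$ over the zeros of $W$ in this half-plane, minus its sum over the poles, equals $\frac1{2\pi i}\int fW'/W\,dz$ along the positively oriented boundary.

Integrate by parts on $y>0$ and on $y<0$ separately. There are no boundary terms, because $f(x_*)=0$ and $g(y)=O(|y|^{-n})$. The result is $-J(a)$ for the right half-plane and $J(a)$ for the left.

On the right, the zeros are those of $U$. The poles are 1, with multiplicity $m-1$, and $\beta$ if $\beta>x_*$. On the left, the zeros are those of $V$. The poles are 0, with multiplicity $k$, and $\beta$ if $\beta<x_*$. Taking real parts gives both formulas. ∎

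We can now locate the solution of (3). Since $A=|U(0)|$ and $B=|V(1)|$,

$$\ln A=\ln b-J(0),\qquad\ln B=\ln\frac{1-\beta}{1-b}+J(1).$$

We have $\ln\frac{\alpha(1-b)}b=h+O(\varepsilon)$ and $1/\rho+1/c=1/\sigma^2$. So (19) and Lemma 4 give

$$\ln\frac{AB}{\alpha(1-\beta)}=\frac{I(x_*)}{\sigma^2}-h+O(\varepsilon)=\frac{(2\mu\varepsilon)^{3/2}}{3\pi\sigma}-h+O(\varepsilon L).$$

For large $n$, this is negative at $\mu\varepsilon=K/2$ and positive at $\mu\varepsilon=2K$. By Lemma 2, the solution of (3) lies between these values, so it satisfies (13). For that solution,

$$\mu=Kn^{1/3}+O(L),\qquad I(x_*)=\sigma^2h+O(\varepsilon),\qquad\ln B=O(1). \tag{20}$$

It remains to pass from $\mu$ to $G^n$. Put

$$X=\ln\bigl(G^n/\alpha^{2m-n}\bigr).$$

Multiply the equations $|P(z_j)|=\lambda$ over $j\le m$. By (10), this gives $A^k(\lambda/B)^{m-1}|U(\beta)|=\lambda^m$. Since $|U(\beta)V(\beta)|=\lambda$, we get $A^kB^{1-m}=|V(\beta)|$. Substituting $A=\alpha\beta G$ and $B=\alpha/G$ yields

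$$X=\ln|V(\beta)|-k\ln\beta-\ln B.$$

Apply Lemma 5 at $a=\beta$, using $|V(\beta)|=\lambda/|U(\beta)|$ when $\beta<x_*$. We obtain the exact formulas

$$X=\begin{cases}J(\beta)-\ln B&\text{if }\beta>x_*,\\[4pt] J(\beta)-\ln B+\mu+n\bar D(c)+\ln\dfrac{1-\beta}{x_*-\beta}&\text{if }\beta<x_*,\end{cases} \tag{21}$$

where

$$\bar D(c)=c\ln\frac c{1-\beta}+\rho\ln\frac\rho\beta=D(c)-(2c-1)\ln\alpha.$$

### Proof of Theorem 3

(a) Here $k-\mathbb EY=\Omega(n)$. By the Chernoff bound, $\Pr[Y=k]$ is exponentially small and $\Pr[Y\le k]\to1$. Thus (5) gives $\limsup n\ln G\le0$. Also $G\ge1$, since the player may decline to trade.

(b) Here $x_*-\beta$ tends to a positive limit and $L=1$. By (19) and (20), $J(\beta)=O(1)$. The second line of (21) gives $X=n\bar D(c)+Kn^{1/3}+O(1)$, which is the claim for $G$.

By Lemma 1,

$$1/R_\alpha(m,n)=\sum_j\Pr[Y=j]\,\alpha^{-2(j-k)_+}.$$

Moving down from $j=k$, successive terms have ratio at most $\rho/(\alpha c)$. Moving up, they have ratio at most $c/(\alpha\rho)$. Both bounds have limits below 1. The sum is therefore $\Theta(\Pr[Y=k])$, which is $\Theta(n^{-1/2}e^{-nD(c)})$ by Stirling's formula.

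(c) Here $\beta-x_*$ tends to a positive limit, so $h=2\ln\alpha$ and $\ln B=J(1)$ for large $n$. By (19), (20) and (21),

$$X=2c\rho\ln\alpha\left(\frac1{\beta-\rho}-\frac1c\right)+O(\varepsilon)=\frac{2\rho(1-\beta)}{\beta-\rho}\ln\alpha+O(\varepsilon).\qquad∎$$

### Proof of Theorem 4

Suppose first that $v\ne0$. The parabola in Lemma 4 is supported on $|y|\le\delta$, where $\delta=\sigma\sqrt{2\mu/n}$. By (20), $\delta\sim\sigma\sqrt{2K}\,\varepsilon$. Since $x_*=\rho+o(\varepsilon)$, we have $(\beta-x_*)/\delta\to v$.

The kernel in $J(\beta)$ is therefore $O(1/\varepsilon)$. By Lemma 4, replacing $g$ by the parabola changes $J(\beta)$ by $o(1/\varepsilon)=o(\mu)$. Substituting $y=\delta\xi$, we obtain

$$\frac{J(\beta)}\mu\to\frac1{2\pi}\int_{-1}^1\frac{v(1-\xi^2)}{v^2+\xi^2}\,d\xi=\frac{(1+v^2)\arctan(1/v)-v}\pi.$$

For $v>0$, the first line of (21) finishes the proof. For $v<0$, the second line adds

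$$\mu+n\bar D(c)+O(\ln n)=(1+v^2+o(1))\mu,$$

because $\bar D(c)\sim(\beta-\rho)^2/(2\sigma^2)$. In this case $\arctan(1/v)+\pi=\operatorname{arccot}v$, so the claimed formula holds again.

For $v=0$, we show that $X$ is nonincreasing in $m$ when $n$ and $\alpha$ are fixed. Number the zeros of a legal word of length $T$ in order, and group them by their numbers modulo $k$. Zeros in the same group are at least $n$ apart. Changing one group to ones alters at most $\lceil T/n\rceil$ letters, and leaves at most $k-1$ zeros in each window.

Thus raising $m$ by one raises $d$ by at most $\lceil T/n\rceil$. By Lemma 1 and Theorem 1, it multiplies $G^n$ by at most $\alpha^2$, so $X$ does not increase. The case $v=0$ is now squeezed between the cases $v=\pm\eta$. Letting $\eta\to0$ completes the proof, since the limiting function is continuous. ∎
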